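# Determination of vector error correction models in high dimensions without moment conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cointegration rank and the active lags of an $m$-dimensional vector error correction model from $T$ observations when the innovations need not have a variance or a mean. The procedure applies Johansen's eigenvalue analysis to a recursively reweighted moment matrix. Under conditional symmetry, it avoids spurious relations and lags with a prescribed finite-sample probability, whatever the dimension, roots, tails and heteroskedasticity. For i.i.d. innovations of any positive tail index, it recovers the model for $m$ up to order $T/\log^2T$ and for every rank. It also attains, up to logarithms, the Gaussian minimax rates for the rank, the lags and the cointegration space. A differencing step removes the symmetry requirement. Without reweighting these conclusions fail. For a Student $t_q$ random walk of dimension $T^\gamma$, the largest Johansen eigenvalue tends to zero or to one according as $\gamma$ is below or above $1-1/(q+\max(q,2))$.

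*JEL classification:* C32, C52

*Keywords:* High-dimensional time series, VECM, Cointegration rank and lag selection, Heavy tails, Self-normalization

## 1. Introduction

Credit spreads, exchange rates and commodity prices come in large panels, share stochastic trends and occasionally move by very large amounts. The vector error correction model (VECM) of Engle and Granger (1987) describes the shared trends, and the analysis of Johansen (1991) determines their number from sample second moments. Dimension and tails interact in this analysis. With many series, one can find a portfolio that isolates two consecutive large shocks and makes the second cancel the first. Least squares mistakes such a portfolio for a cointegration relation.

Liang and Schienle (2019) gave the first theory for selecting rank and lags jointly when both the dimension $m$ and the rank $r$ grow. They require $m=O(T^{1/4-\epsilon})$ and attribute this bound mainly to their assumption of $4+\delta$ moments and to their use of a strong invariance principle. They leave faster growth of $m$ and efficient estimation of the cointegration space open. This raises the question of how many moments are needed to determine a VECM of a given dimension.

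In this paper, we show that the trade-off between moments and dimension is a property of least squares, and that a reweighted estimator avoids it. For a fixed maximal lag, the results are as follows.

1. If the innovations are conditionally symmetric, the estimator has an explicit finite-sample confidence set in operator norm. With prescribed probability it selects neither too large a rank nor a false lag. No further condition on the innovations, the roots or the dimension is needed (Theorem 2.2).
2. For i.i.d. innovations of any positive tail index, put $\varepsilon\asymp m\log^2T/T$. The procedure finds the rank if all adjustment speeds are at least of order $\varepsilon$, and it finds all lags of size at least of order $\sqrt\varepsilon$. It estimates the cointegration space with error of order $\varepsilon$ divided by the smallest adjustment speed (Theorems 2.3 and 3.1). These rates are optimal up to logarithms even for Gaussian data (Proposition 5.1).
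3. The rates extend to asymmetric innovations and, with further logarithms, to errors with geometrically decaying autoregressive dependence (Theorem 4.1).
4. For unweighted least squares under Student innovations, we find the exact growth exponent of $m$ at which spurious cointegration sets in (Theorem 5.1).

Our work belongs to the literature on rank determination in large systems. Liao and Phillips (2015) use shrinkage in fixed dimension, and Zhang et al. (2019) allow dimensions below $\sqrt T$ under finite variance. Onatski and Wang (2018) and Bykhovskaya and Gorin (2022) study Johansen's eigenvalues for $m$ proportional to $T$, with finite variance and little or no cointegration. Infinite variance is treated by Caner (1998), She and Ling (2020) and Barigozzi et al. (2024), with a fixed number of common trends. Yang and Shin (2026) give finite-sample bounds for stable autoregressions with more than two moments. We know of no earlier rank selection result that combines infinite variance with growing numbers of trends and relations.

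The technique has several sources. The weights are a recursive version of those of Maronna (1976), and Student-type weights were used for cointegration by Lucas (1997). Sequential capping of leverage appears in He et al. (2022). Finite-sample inference from sign symmetry was developed by Efron (1969), Campbell and Dufour (1995) and Csáji et al. (2015). The self-normalized regression bounds of Abbasi-Yadkori et al. (2011) and Whitehouse et al. (2023) normalize by the regressors, whereas we also normalize by the residual matrix. Matrix concentration under a normalization that evolves with the sample underlies the analysis of adaptive online row sampling by Goranci et al. (2026). Theorem 2.1 is an inequality of that type, which we prove in the form we need. We also use the log-determinant argument of Lai and Wei (1982) and, like Simchowitz et al. (2018), measure excitation by a finite-horizon Gramian.

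Sections 2 and 3 treat rank and lags. Section 4 covers asymmetric and dependent errors, Section 5 gives the limits, and Section 6 concludes. All proofs are in the Appendix.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\sigma_j$ for the $j$th largest singular value. The relation $A\preceq B$ means that $B-A$ is positive semidefinite. The largest principal angle between two column spaces is $\angle(\cdot,\cdot)$. Positive constants $c,C$ may change from line to line, and $T\ge3$.

## 2. Cointegration rank selection

### 2.1. Set-up and fundamental results

Consider

$$\Delta Y_t=\Pi Y_{t-1}+B_1\Delta Y_{t-1}+\dots+B_P\Delta Y_{t-P}+\mu+w_t,\qquad t=1,\dots,T,\tag{1}$$

where $\Pi=\alpha\beta'$ has rank $r\in\{0,\dots,m\}$. We write this as

$$y_t=\Theta x_t+w_t,\tag{2}$$

with $y_t=\Delta Y_t$, $x_t=(Y_{t-1}',\Delta Y_{t-1}',\dots,\Delta Y_{t-P}',1)'$ and $\Theta=(\Pi,B_1,\dots,B_P,\mu)$. The vector $z_t=(x_t',y_t')'$ has dimension $n=m(P+2)+1$.

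**Assumption 2.1.**

1. For some filtration $(\mathcal F_t)$, the initial values and $\Theta$ are $\mathcal F_0$-measurable and $w_t$ is $\mathcal F_t$-measurable. Given $\mathcal F_{t-1}$, the vectors $w_t$ and $-w_t$ have the same law.
2. $\|\Theta\|\le H$ for a known $H\ge1$.

The bound $H$ only sets the size of a tiny ridge term and may be any power of $T$.

For a positive definite $n\times n$ matrix $W$, partitioned like $z=(x',y')'$, put

$$V(W)=W_{xx},\qquad \Theta(W)=W_{yx}W_{xx}^{-1},\qquad R(W)=W_{yy}-W_{yx}W_{xx}^{-1}W_{xy}.$$

With the residual $e=y-\Theta(W)x$, define

$$d_W(z)=e'R(W)^{-1}e+4\,x'V(W)^{-1}x=z'W^{-1}z+3\,x'V(W)^{-1}x .$$

Choose a precision $\varepsilon\in(0,1]$ and a level $\delta\in(0,1)$, and set

$$\Lambda=\log\frac{n(T+1)}{\delta},\qquad \ell=\frac{\varepsilon}{16\Lambda},\qquad W_0=\operatorname{diag}\Big(\frac{\varepsilon}{4H^3}I_{n-m},\ \frac1HI_m\Big).$$

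The reweighted moment matrix is

$$W_t=W_{t-1}+\omega_tz_tz_t',\qquad \omega_t=\frac{\ell}{\ell+d_{W_{t-1}}(z_t)} .\tag{3}$$

Write $V_t=V(W_t)$, $R_t=R(W_t)$ and $\hat\Theta=\Theta(W_T)=(\hat\Pi,\hat B_1,\dots,\hat B_P,\hat\mu)$. Rank-one updates compute these in $O(Tn^2)$ operations, the same order as least squares.

The weights guarantee $W_t-W_{t-1}\preceq\ell W_{t-1}$. Two matrix processes with this property can be compared without any deterministic scale.

**Theorem 2.1.** *Let $\ell>0$, and let $A_t,D_t$ be adapted positive definite $n\times n$ matrices with $A_0\preceq D_0$ and*

$$0\preceq\Delta A_t\preceq\ell A_{t-1},\qquad 0\preceq\Delta D_t\preceq\ell D_{t-1},\qquad E(\Delta A_t|\mathcal F_{t-1})\preceq E(\Delta D_t|\mathcal F_{t-1}).$$

*Then for $u\ge4\ell$,*

$$\mathbb P\big(A_t\preceq e^uD_t\text{ for all }t\le T\big)\ge1-n(1+\ell T)e^{-u^2/(8\ell)} .$$

We apply this to $W_t$ and to its mirror image under a change of sign of the innovations. The distance between the two is determined by the standardized estimation error

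$$\theta(W)=\big\|R(W)^{-1/2}(\Theta(W)-\Theta)V(W)^{1/2}\big\| .$$

**Theorem 2.2.** *Under Assumption 2.1, with probability at least $1-\delta$ we have $\theta(W_t)\le\sqrt\varepsilon$ for all $t\le T$. In particular,*

$$(\hat\Theta-\Theta)V_T(\hat\Theta-\Theta)'\preceq\varepsilon R_T .$$

*The same holds in any regression (2) in which $x_t$ is $\mathcal F_{t-1}$-measurable.*

The theorem allows explosive roots, degenerate innovations, volatility breaks and innovations without even a logarithmic moment. The main difficulty is that the weights depend on estimated residuals and therefore favor the current estimation error. The factor 4 in $d_W$ makes this feedback weaker than the correction supplied by new data.

### 2.2. Reweighted eigenvalues for rank selection: Idea, procedure and statistical results

Let $E_0,\dots,E_P$ be the coordinate selection matrices with $\Theta E_0=\Pi$ and $\Theta E_j=B_j$. Define

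$$\Omega_j=E_j'V_T^{-1}E_j,\qquad \hat G_j=R_T^{-1/2}\hat\Theta E_j\Omega_j^{-1/2},\qquad G_j=R_T^{-1/2}\Theta E_j\Omega_j^{-1/2}.$$

Since $V_T^{-1/2}E_j\Omega_j^{-1/2}$ has orthonormal columns,

$$\|\hat G_j-G_j\|\le\theta(W_T),\qquad j=0,\dots,P.\tag{4}$$

The matrix $G_0$ has rank $r$. With the threshold $\kappa=\sqrt\varepsilon$ we therefore take

$$\hat r=\#\{i:\sigma_i(\hat G_0)>\kappa\},\qquad \hat\beta=\hat\Pi'R_T^{-1/2}\hat U,\tag{5}$$

where $\hat U$ contains the first $\hat r$ left singular vectors of $\hat G_0$. If $\lambda_i$ are Johansen's eigenvalues computed from $W_T$, then $\sigma_i^2(\hat G_0)=\lambda_i/(1-\lambda_i)$, and $\hat\beta$ spans the same space as his leading eigenvectors. Theorem 2.2, (4) and Weyl's inequality give the following.

**Corollary 2.1.** *Under Assumption 2.1, $\mathbb P(\hat r\le r)\ge1-\delta$ for all $m,P,T$ and $\varepsilon$.*

To find every true relation, the innovations must excite the system. We describe their size by the truncated second moment

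$$\Psi(N)=E\Big[\frac{w_tw_t'}{1+w_t'N^{-1}w_t}\Big],\qquad N\succ0,$$

which is finite for every distribution.

**Assumption 2.2.** The $w_t$ are identically distributed and independent of $\mathcal F_{t-1}$. There are $K\ge2$ and positive definite matrices $M_\nu$, nondecreasing in $\nu\ge m$, such that

$$K^{-1}M_\nu\preceq\nu\Psi(M_\nu)\preceq KM_\nu,\qquad M_{2\nu}\preceq KM_\nu .\tag{6}$$

The matrix $M_\nu$ plays the role of the covariance of a sum of $\nu$ innovations. The second condition says that it grows polynomially in $\nu$, with an arbitrary exponent. The procedure does not use $M_\nu$.

**Proposition 2.1.** *Condition (6) holds with $K$ independent of $m$ in each of the following cases.*

1. *$w_t$ has second moment matrix $\Sigma\succ0$, and $E|b'w_t|\ge c(b'\Sigma b)^{1/2}$ for all $b$.*
2. *$w_t=\varrho_t\Sigma^{1/2}g_t$ with $\Sigma\succ0$ and $g_t\sim N(0,I_m)$. The independent factor $\varrho_t>0$ has a fixed law with finite variance or with a regularly varying tail of index $q\in(0,2]$.*
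3. *$w_t$ is an invertible linear transformation of independent symmetric variables $\xi_1,\dots,\xi_m$. Uniformly in $i$ and $s\ge1$, $E\min(1,\xi_i^2/s)\asymp s^{-a_i}$, where $a_i\ge c$.*

Case 1 contains linear transformations of independent standardized coordinates with bounded fourth moments, as in Liang and Schienle (2019). Case 2 contains all multivariate Student laws. Case 3 allows stable components with different indices, mixed with light-tailed ones.

Put $M=M_{\ell T}$. For an $m\times m$ matrix $A$, write $A^*=M^{-1/2}AM^{1/2}$.

**Assumption 2.3.** The matrices $\Pi$ and $B_j$ are nonrandom, and $H=T^h$ for a constant $h$.

1. Write the solution of (1) as $Y_t=Y_t^0+\sum_{s=1}^t\Xi_{t-s}w_s$. Then $|Y_t^0|\le H$ for $-P\le t\le T$, $\|\Xi_t\|\le H$ for $0\le t\le T$, and $H^{-1}I\preceq M_m\preceq HI$.
2. $\|\Pi^*\|+\sum_j\|B_j^*\|\le K$.

Part 1 only excludes superpolynomial magnitudes, so it permits near-unit, seasonal and repeated unit roots. If $M$ has bounded condition number, as in cases 1 and 2 with well-conditioned $\Sigma$, then the stars and $M$ can be dropped throughout. Otherwise part 2 measures the coefficients in the units of the innovations.

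From now on $\delta=1/T$, and we consider precisions with

$$C\,\frac{m(P+1)\log^2T}{T}\le\varepsilon\le\frac{c}{P+1}.\tag{7}$$

**Theorem 2.3.** *Let Assumptions 2.1–2.3 hold. There are $c,C$, depending only on $K$ and $h$, such that under (7) the following hold with probability at least $1-C/T$.*

1. *If $r=0$ or $\sigma_r(\Pi^*)\ge C\varepsilon$, then $\hat r=r$.*
2. *If $r\ge1$ and $\sigma_r(\Pi^*)\ge C\varepsilon$, then*
$$\sin\angle(M^{1/2}\hat\beta,M^{1/2}\beta)\le\frac{C\varepsilon}{\sigma_r(\Pi^*)} .$$
3. *$\|(\hat\Pi-\Pi)^*\|\le C\sqrt{(P+1)\varepsilon}$.*

For fixed $P$, the theorem allows $m\le cT/\log^2T$ and places no restriction on $r$. The cointegration space is estimated at unit root speed, $m\log^2T/T$ for adjustment speeds bounded away from zero. The tail index affects only the constants.

**Remark 2.1.** Selection does not require knowledge of the constant in (7). One may run the procedure for all dyadic $\varepsilon\in[1/T,1]$ and report the largest $\hat r$. By Corollary 2.1, this adds at most $(1+\log_2T)/T$ to the error probability.

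## 3. Lag selection

Let $I_B=\{1\le j\le P:B_j\ne0\}$ be the set of active lags, which need not be consecutive. We estimate it from the same matrix $W_T$ by

$$\hat I_B=\{1\le j\le P:\|\hat G_j\|>\kappa\}.\tag{8}$$

**Theorem 3.1.**

1. *Under Assumption 2.1, $\mathbb P(\hat r\le r,\ \hat I_B\subseteq I_B)\ge1-\delta$ for every $\varepsilon$ and $\delta$.*
2. *Under Assumptions 2.1–2.3 and (7), with probability at least $1-C/T$,*
$$\max_{j\le P}\|(\hat B_j-B_j)^*\|\le C\sqrt{(P+1)\varepsilon},$$
*and $\hat I_B$ contains every $j$ with $\|B_j^*\|\ge C\sqrt{(P+1)\varepsilon}$.*

Thus $\hat I_B=I_B$ with probability at least $1-C/T$ if all active lags exceed this bound. No lower bound on $\sigma_r(\Pi^*)$ is required, so lag selection is valid even when the rank cannot be determined.

## 4. Model selection for asymmetric and weakly dependent error terms

We now allow arbitrary location and skewness, and infinitely many lags. Suppose we observe

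$$\Delta Y_t=\Pi Y_{t-1}+\sum_{j\ge1}B_j\Delta Y_{t-j}+u_t,\qquad t=1,\dots,4T,\tag{9}$$

with i.i.d. $u_t$ and $Y_t=0$ for $t\le0$. Then $Y_t=\sum_{s=1}^t\Xi_{t-s}u_s$.

This includes $\Delta Y_t=\Pi_0Y_{t-1}+v_t$ with errors satisfying $\Phi(L)v_t=u_t$, where $\Phi(0)=I$, the coefficients of $\Phi$ decay geometrically and $\Phi(1)$ is invertible. In that case $\Pi=\Phi(1)\Pi_0$ has the same rank and row space as $\Pi_0$.

**Assumption 4.1.**

1. The law of $u_1-u_2$ satisfies (6) with $T^{-K}I\preceq M_m\preceq T^KI$, and $\mathbb P(|u_1|\le T^K)\ge1/2$.
2. $\|\Pi^*\|+\sum_{j\ge1}\|B_j^*\|\le K$.
3. $\|\Xi_j-\Xi_{j-1}\|\le T^K\exp(-j\log^2T/T)$ for all $j\ge1$.

Part 3 is a quantitative $I(1)$ condition. It allows transitory effects to last for order $T/\log^2T$ periods.

Subtracting one half of the sample from the other makes the innovations symmetric. However, the initial value of the differenced series then depends on its own future innovations. We discard a burn-in period and subtract a level to remove this dependence:

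$$Z_t=(Y_{t+3T}-Y_{t+T})-(Y_{3T}-Y_T),\qquad -P\le t\le T .$$

Apply (3), (5) and (8) to $Z_t$, with $\kappa=2\sqrt\varepsilon$.

**Theorem 4.1.** *Let Assumption 4.1 hold and let $H=T^h$, with $h$ above a constant depending only on $K$. There are $c,C$, depending only on $K$ and $h$, with the following property. If (7) holds and $\sum_{j>P}\|B_j\|\le T^{-C}$, then with probability at least $1-C/T$ we have $\hat r\le r$, $\hat I_B\subseteq I_B$, and all conclusions of Theorems 2.3 and 3.1(2).*

For a fixed lag order, asymmetry therefore costs only constants. For geometrically decaying $B_j$, one takes $P$ of order $\log T$ and obtains rank recovery for $m\le cT/\log^4T$. Noninvertible or polynomially decaying error filters, which Liang and Schienle (2019) admit in their smaller range of dimensions, are not covered in general.

## 5. Optimality and the limits of least squares

Standard lower bound arguments show that the rates above cannot be improved by more than logarithmic factors.

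**Proposition 5.1.** *Let $w_t\sim N(0,I_m)$ be i.i.d., with $\mu=0$, zero initial values and $6\le m\le T$. There is an absolute $c>0$ such that:*

1. *For $P=0$ and $0<a\le cm/T$, every test of $\Pi=0$ against $\{\Pi=-avv':|v|=1\}$ has size plus maximal type II error at least $1/2$.*
2. *For $P=1$ and $\Pi=0$, the same holds for $B_1=0$ against $\{B_1=bvv':|v|=1\}$ if $0<b\le c\sqrt{m/T}$.*
3. *For $m/T\le a\le1$, every estimator $\tilde\beta$ has $\mathbb P\{\sin\angle(\tilde\beta,\beta)\ge cm/(aT)\}\ge1/2$ in some $I(1)$ model with $P=0$, $r=1$ and $a\le\sigma_1(\Pi)\le2a$.*

**Remark 5.1.** One logarithm in the dimension bound is necessary. Let $w_t$ be uniform on the $2m$ signed coordinate vectors, so that (6) holds with $M_\nu=(\nu/m)I$. Draw a diagonal $\Pi$ with independent entries equal to $0$ or $-1$ with equal probability. If $T\le\frac12m\log m$ and $m\to\infty$, then with probability tending to one some coordinate receives no shock. Its diagonal entry is then independent of the data, so no rule finds $r$ with probability above $1/2+o(1)$.

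Our last result shows what happens without the weights.

**Theorem 5.1.** *Let $Y_t=\sum_{s=1}^tw_s$, where the $w_t$ are i.i.d. multivariate Student with $q>0$ degrees of freedom, and let $m=\lfloor T^\gamma\rfloor$ with $0<\gamma<1$. Let $\hat\lambda_1$ be the largest squared uncentered sample canonical correlation between $\Delta Y_t$ and $Y_{t-1}$. Then*

$$\hat\lambda_1\xrightarrow{p}\begin{cases}0,&\gamma<\gamma_q,\\ 1,&\gamma>\gamma_q,\end{cases}\qquad\text{where}\quad\gamma_q=1-\frac1{q+\max(q,2)} .$$

The exponent is $2/3$ for Cauchy innovations, $3/4$ for $q=2$ and $7/8$ for $q=4$. It is below one for every $q$. Above it, a pure random walk produces a larger eigenvalue than an actual white noise component, whose population value is $1/2$. By Theorem 2.3, the reweighted procedure is consistent for every $q>0$ and every $\gamma<1$.

## 6. Conclusion

Heavy tails restrict the dimension in which least squares can determine a VECM. They do not restrict, beyond logarithms, the dimension in which the model can be determined. One recursive reweighting controls false selections in finite samples and attains nearly optimal rates for the rank, the lags and the cointegration space.

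Our constants are conservative, and we have not studied calibration in small samples. The gap between $T/\log^2T$ and $T/\log T$ remains open. So does the extension of the detection results to general conditional heteroskedasticity, under which the protection against false selections already holds.

## Appendix A. Proofs

We use the following published results.

**(F1)** For positive definite $E,F$, any $Z$ and any Schatten norm, $\|E^{1/2}ZF^{1/2}\|^2\le\|EZ\|\,\|ZF\|$ (Bhatia and Davis, 1995).

**(F2)** For positive definite $E,L$ and $p\ge1$, $\operatorname{tr}(ELE)^p\le\operatorname{tr}(L^pE^{2p})$ (Araki, 1990).

**(F3)** If $0\preceq X_t\preceq I_m$ are independent and $\|\sum EX_t\|\le a\le s$, then $\mathbb P(\|\sum X_t\|\ge s)\le m(ea/s)^s$ (Tropp, 2012).

**(F4)** For fixed $d_1\times d_2$ matrices $X_t$ and independent uniform signs $\epsilon_t$, $\mathbb P(\|\sum\epsilon_tX_t\|\ge s)\le(d_1+d_2)e^{-s^2/(2v)}$, where $v=\max(\|\sum X_tX_t'\|,\|\sum X_t'X_t\|)$ (Tropp, 2012).

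**(F5)** A standard Gaussian $m\times N$ matrix $G$ with $N\ge m$ has $\sigma_m(G)\ge\sqrt N-\sqrt m-s$ with probability at least $1-2e^{-s^2/2}$. Also $E\|G\operatorname{diag}(\varrho)\|\le|\varrho|+\sqrt m\max_t|\varrho_t|$ for fixed $\varrho\in\mathbb R^N$ (Gordon, 1985; Vershynin, 2012).

**(F6)** The mean of $j$ draws without replacement from a population in $[0,1]$ exceeds the population mean by $s$ with probability at most $e^{-2js^2}$ (Hoeffding, 1963).

We also note that

$$z'W^{-1}z\le d_W(z)\le4z'W^{-1}z.\tag{A.1}$$

### Proof of Theorem 2.1

Put $p=u/(4\ell)\ge1$, $g=(1+\ell)^{2p}$ and $\Phi_t=\operatorname{tr}(D_t^{-1}A_t)^p$. Condition on $\mathcal F_{t-1}$. A common congruence leaves $\Phi$ unchanged, so we may assume

$$D_{t-1}=I,\quad A_{t-1}=L,\quad D_t=I+Y,\quad A_t=L^{1/2}(I+X)L^{1/2},\qquad 0\preceq X,Y\preceq\ell I .$$

Then $\Phi_t$ is the $2p$th power of the Schatten $2p$-norm of $(I+Y)^{-1/2}L^{1/2}(I+X)^{1/2}$. By (F1), the arithmetic–geometric mean inequality and (F2),

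$$\Phi_t\le\tfrac12\operatorname{tr}\{L^p(I+Y)^{-2p}\}+\tfrac12\operatorname{tr}\{L^p(I+X)^{2p}\}.$$

Convexity on $[0,\ell]$ gives

$$(I+X)^{2p}\preceq I+\frac{g-1}{\ell}X,\qquad (I+Y)^{-2p}\preceq I-\frac{1-1/g}{\ell}Y.$$

Moreover $\operatorname{tr}(L^pX)=\operatorname{tr}(L^{p-1}\Delta A_t)$. With $\bar Y=E(Y|\mathcal F_{t-1})$, the hypothesis on conditional means yields

$$E(\Phi_t|\mathcal F_{t-1})\le\Phi_{t-1}+\frac{1-1/g}{2\ell}\operatorname{tr}\{L^{p-1}(gI-L)\bar Y\}\le\Phi_{t-1}+n\ell g^p .$$

The last step uses $(1-1/g)/(2\ell)\le p$, $\sup_{\lambda>0}\lambda^{p-1}(g-\lambda)\le g^p/p$ and $\operatorname{tr}\bar Y\le n\ell$.

Now $\Phi_0\le n$, and $\Phi_t>e^{pu}$ whenever $A_t\preceq e^uD_t$ fails. Stopping at the first failure bounds its probability by $n(1+\ell T)e^{2p^2\ell-pu}$. The exponent equals $-u^2/(8\ell)$. □

### Proof of Theorem 2.2

Let $J(x,y)=(x,2\Theta x-y)$. This linear involution replaces $w_t$ by $-w_t$ in $z_t$. Hence $Jz_t$ and $z_t$ have the same law given $\mathcal F_{t-1}$.

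Fix $W$ and use the coordinates $b=V(W)^{-1/2}x$ and $a=R(W)^{-1/2}(y-\Theta(W)x)$. In these coordinates

$$z'W^{-1}z=|b|^2+|a|^2,\qquad d_W(z)=|2b|^2+|a|^2,\qquad J(b,a)=(b,-a-2Nb),$$

for a matrix $N$ with $\|N\|=\theta(W)$. A singular value decomposition of $N$ reduces this map to $2\times2$ shears. Its squared norm is therefore $e^{f(\theta(W))}$, where $f(\theta)=2\log(\theta+\sqrt{1+\theta^2})$. Since $(JWJ')^{-1}=J'W^{-1}J$,

$$W\preceq e^sJWJ'\iff f(\theta(W))\le s.\tag{A.2}$$

The same calculation in the coordinates $(2b,a)$ gives

$$d_W(Jz)\le e^{f(\theta(W)/2)}d_W(z).\tag{A.3}$$

Put $s=f(\sqrt\varepsilon/2)$ and $u=f(\sqrt\varepsilon)-s$. As $f'\ge\sqrt2$ on $[0,1]$, we have $u\ge\sqrt{\varepsilon/2}\ge4\ell$. Let $\tau$ be the first time at which $\theta(W_t)>\sqrt\varepsilon$, and set

$$A_t=W_{t\wedge\tau},\qquad D_t=e^sJW_{t\wedge\tau}J' .$$

The choice of $W_0$ gives $\theta(W_0)\le\sqrt\varepsilon/2$, so $A_0\preceq D_0$ by (A.2). The increment bounds of Theorem 2.1 follow from (3) and (A.1).

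Write $\omega(z)=\ell/(\ell+d_{W_{t-1}}(z))$. On $\{\tau\ge t\}$, (A.3) gives $\omega(z)\le e^s\omega(Jz)$. By conditional symmetry,

$$E[\omega(z_t)z_tz_t'|\mathcal F_{t-1}]\preceq e^sE[\omega(Jz_t)z_tz_t'|\mathcal F_{t-1}]=e^sE[\omega(z_t)Jz_tz_t'J'|\mathcal F_{t-1}].$$

Thus Theorem 2.1 applies. Outside an event of probability $n(1+\ell T)e^{-\varepsilon/(16\ell)}\le\delta$, we have $A_T\preceq e^uD_T$. By (A.2) this means $\theta(W_{T\wedge\tau})\le\sqrt\varepsilon$, so $\tau>T$. □

### Proof of Proposition 2.1

*Case 1.* Take $M_\nu=\nu\Sigma$. Clearly $\Psi(M_\nu)\preceq\Sigma$. By Cauchy–Schwarz, $b'\Psi(M_\nu)b\ge(E|b'w_t|)^2/(1+m/\nu)\ge c^2b'\Sigma b/2$.

*Case 2.* Let $p(s)=E\min(1,\varrho_t^2/s)$ and $X=\varrho_t^2|g_t|^2/m$. Rotation invariance gives $\Psi(ms\Sigma)=sE[X/(s+X)]\Sigma$. Uniformly in $m$, this expectation is of order $p(s)$, by Jensen's inequality and $\mathbb P(|g_t|^2\ge m/2)\ge c$. Define $s_\nu$ by $p(s_\nu)=m/(2\nu)$ and take $M_\nu=ms_\nu\Sigma$. Since $p$ is regularly varying with negative index, $s_{2\nu}\le Cs_\nu$.

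*Case 3.* By linear equivariance, assume $w_t=\xi$. Take $M_\nu=\operatorname{diag}(s_i)$ with $s_i=\nu^{1/a_i}$. Symmetry makes $\Psi(M_\nu)$ diagonal. Its $i$th entry is at most $E[\xi_i^2/(1+\xi_i^2/s_i)]\asymp s_i/\nu$, and at least this quantity times $\prod_{j\ne i}E(1+\xi_j^2/s_j)^{-1}$. Each factor is at least $\max(c,1-C/\nu)$, so the product is bounded below for $\nu\ge m$. □

### An excitation bound

Put $k=\lfloor1/(25\varepsilon)\rfloor$. Under (7), with suitable constants,

$$\Lambda\asymp\log T,\qquad 2(P+1)\le k\le\frac{T}{200\log T},\qquad \ell T\ge C_1n\log T,\tag{A.4}$$

where $C_1$ can be made as large as needed.

**Lemma A.1.** *In (2), let the $w_t$ be symmetric and satisfy Assumption 2.2. Let $\Theta$ be $\mathcal F_0$-measurable with $\|\Theta\|\le H=T^h$, and let $H^{-1}I\preceq M_m\preceq HI$. Suppose*

$$x_t=x_t^0+\sum_{i=1}^{t-1}F_iw_{t-i},$$

*where $x_t^0$ is $\mathcal F_0$-measurable, the $F_i$ are nonrandom, and $|x_t^0|,\|F_i\|\le T^{h+2}$. Under (7), with probability at least $1-C/T$,*

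$$\ell R_T\preceq CM,\qquad \ell V_T\succeq c\sum_{i=1}^kF_iMF_i' .\tag{A.5}$$

**Proof.** Change coordinates from $z_t$ to $\zeta_t=(x_t',w_t')'$, and let $\bar W_t$ be the transformed $W_t$. Its upper diagonal block is $V_t$, and its lower diagonal block $U_t$ satisfies $U_t\succeq R_t$. The eigenvalues of $\bar W_0$ lie in $[T^{-C},T^C]$.

*Step 1: the residual matrix.* Let $N=M_{16K\ell T}$, so that $N\preceq CM$ by (6). Put

$$X_t=\frac{N^{-1/2}w_tw_t'N^{-1/2}}{1+w_t'N^{-1}w_t}.$$

Then $\|\sum EX_t\|\le1/(16\ell)$. By (F3), $\|\sum X_t\|\le1/(2\ell)$ except with probability $me^{-1/(2\ell)}\le1/T$. Also $U_0\preceq2H^{-1}I$, so $\ell U_0\preceq N/2$.

Whenever $\ell U_{t-1}\preceq N$, we have $d_{W_{t-1}}(z_t)\ge w_t'U_{t-1}^{-1}w_t\ge\ell w_t'N^{-1}w_t$. Hence $\omega_tw_tw_t'\preceq N^{1/2}X_tN^{1/2}$. Induction gives $\ell U_t\preceq N$ for all $t\le T$, which proves the first claim.

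*Step 2: most weights are close to one.* By (6),

$$\mathbb P(w_t'M_\nu^{-1}w_t>1)\le2\operatorname{tr}\{M_\nu^{-1}\Psi(M_\nu)\}\le2Km/\nu.\tag{A.6}$$

Take $\nu=mT^2$ and use the doubling condition. With probability at least $1-2K/T$, all $|w_t|\le T^C$, and then $\bar W_T\preceq T^CI$. By (A.1) and the determinant formula for a rank-one update,

$$\sum_t(1-\omega_t)\le\frac4\ell\sum_t\omega_t\zeta_t'\bar W_{t-1}^{-1}\zeta_t\le\frac8\ell\log\frac{\det\bar W_T}{\det\bar W_0}\le\frac{Cn\log T}{\ell}\le\frac T{200}.$$

Divide the sample into $\lfloor T/2k\rfloor$ blocks of length $2k$. Call a time *late* if it lies in the second half of its block. There are at least $T/4$ late times. For $t$ in the block $(\tau,\tau+2k]$, let $E_\tau$ denote expectation given $\mathcal F_\tau$.

For $X\in[0,1]$ we have $E_\tau e^{-X}\le e^{-E_\tau X/2}$. Apply this in each block to the average of $1-\omega_t$ over its late times, and use Markov's inequality on the resulting supermartingale. Outside a further event of probability $1/T$,

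$$\sum_{t\text{ late}}E_\tau(1-\omega_t)\le2\sum_t(1-\omega_t)+2k\log T\le T/50.\tag{A.7}$$

*Step 3: the expected gain at a late time.* Since $2k\ell\le1/(200\Lambda)$, within a block

$$\bar W_\tau\preceq\bar W_t\preceq\Big(1+\frac1{100\Lambda}\Big)\bar W_\tau.\tag{A.8}$$

Fix a late $t$ and put $Q=\zeta_t'(\ell\bar W_\tau)^{-1}\zeta_t$. By (A.1) and (A.8),

$$\omega_t\ge\frac1{4(1+Q)},\qquad 1-\omega_t\ge\frac{Q}{2(1+Q)}.\tag{A.9}$$

Let $\bar F_0=(0,I_m)'$ and $\bar F_i=(F_i',0)'$ for $i\ge1$. Then $\zeta_t=a+\sum_{i=0}^{t-\tau-1}\bar F_iw_{t-i}$, where $a$ is $\mathcal F_\tau$-measurable and $t-\tau-1\ge k$.

Multiplying each summand, including $a$, by an independent uniform sign leaves the conditional law of $\zeta_t\zeta_t'$ unchanged. Let $E_\epsilon$ average over these signs only, and put

$$S=E_\epsilon\zeta_t\zeta_t'=aa'+\sum_i\bar F_iw_{t-i}w_{t-i}'\bar F_i',\qquad \bar Q=E_\epsilon Q,\qquad \pi_t=E_\tau\frac1{1+\bar Q}.$$

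Linear forms $f,g$ in independent signs satisfy $Ef^2g^2\le3Ef^2Eg^2$, and $Q$ is a sum of squares of such forms. By Cauchy–Schwarz, for every $b$ with $b'Sb>0$,

$$E_\epsilon\frac{(b'\zeta_t)^2}{1+Q}\ge\frac{(b'Sb)^2}{E_\epsilon[(1+Q)(b'\zeta_t)^2]}\ge\frac{b'Sb}{3(1+\bar Q)}.\tag{A.10}$$

Taking the trace against $(\ell\bar W_\tau)^{-1}$ gives $E_\epsilon[Q/(1+Q)]\ge\bar Q/(3(1+\bar Q))$. With (A.9), this shows $1-\pi_t\le6E_\tau(1-\omega_t)$. Hence (A.7) implies

$$\sum_{t\text{ late}}\pi_t\ge T/8.\tag{A.11}$$

Define $\mathcal G(N)=\sum_{i=0}^k\bar F_iN\bar F_i'$, and suppose $\ell\bar W_\tau\succeq\mathcal G(N)$ for a given $N\succ0$. Then $\bar F_i'(\ell\bar W_\tau)^{-1}\bar F_i\preceq N^{-1}$ for $i\le k$. If $\bar Q_i$ is $\bar Q$ without the contribution of $w_{t-i}$, it follows that

$$1+\bar Q\le(1+\bar Q_i)(1+w_{t-i}'N^{-1}w_{t-i}).$$

The two factors are conditionally independent, and $\bar Q_i\le\bar Q$. Applying this to each term of $S$ in (A.10), and using (A.9), we obtain

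$$\ell\bar W_\tau\succeq\mathcal G(N)\quad\Longrightarrow\quad E_\tau(\omega_t\zeta_t\zeta_t')\succeq\frac{\pi_t}{12}\,\mathcal G(\Psi(N)).\tag{A.12}$$

*Step 4: from expected to realized gains.* Put $D_b=\bar W_{2kb}$ and

$$\mathcal A_b=D_0+\sum_{i\le b}E(\Delta D_i|\mathcal F_{2k(i-1)}),\qquad A_b=\tfrac12(\mathcal A_b+D_b).$$

By (A.8), Theorem 2.1 applies to $A_b,D_b$ with $1/(50\Lambda)$ in place of $\ell$. Take $u=\log(3/2)$, so that $50u^2/8>1$. With probability at least $1-1/T$,

$$\mathcal A_b\preceq2\bar W_{2kb}\quad\text{for all }b.\tag{A.13}$$

*Step 5: iteration over scales.* Choose an integer $0\le s\le C\log T$ with $\ell\bar W_0\succeq\mathcal G(K^{-s}M_m)$. Let $N_0,N_1,\dots$ be the sequence

$$K^{-s}M_m,\ \dots,\ K^{-1}M_m,\ M_m,\ M_{2m},\ M_{4m},\ \dots$$

Let $\nu_i$ be the subscript of $M$ in $N_i$. Since $\Psi(aN)\succeq a\Psi(N)$ for $0<a\le1$, condition (6) gives $\Psi(N_i)\succeq N_{i+1}/(K^2\nu_i)$.

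Suppose $\ell\bar W\succeq\mathcal G(N_i)$ at the start of some block. By (A.12) and (A.13), $\ell\bar W\succeq\mathcal G(N_{i+1})$ at the first block end by which the subsequent $\pi_t$ sum to at least $24K^2\nu_i/\ell$. One block contributes at most $k\le1/\ell$. So this passage uses at most $25K^2\nu_i/\ell$ of the total in (A.11).

Reaching $M_\nu$, for $\nu=2^jm$, thus uses at most $25K^2(sm+\nu)/\ell$. By (A.4), $sm\le\ell T/(400K^2)$, and so some $\nu\ge\ell T/(800K^2)$ is reached. For this $\nu$, $M_\nu\succeq cM$. The upper block of $\ell\bar W_T\succeq\mathcal G(M_\nu)$ gives the second claim. □

### Proof of Theorems 2.3 and 3.1

Theorem 3.1(1) follows from Theorem 2.2 and (4), since $G_j=0$ when $B_j=0$.

For the other claims, apply Lemma A.1 with

$$F_i=(\Xi_{i-1}',\Delta\Xi_{i-1}',\dots,\Delta\Xi_{i-P}',0)',\qquad \Xi_i=0\text{ for }i<0.$$

With probability at least $1-C/T$, both (A.5) and $\theta(W_T)\le\kappa$ hold. The rest of the proof is deterministic. It uses only these two facts, $\kappa\le2\sqrt\varepsilon$ and Assumption 2.3(2), and it allows infinitely many $B_j$.

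The statistics are equivariant under linear changes of $Y$ and invariant under rescaling of $W_T$. We may therefore assume $M=I$ and absorb $\ell$ into $W_T$. Then $R_T\preceq CI$ and $V_T\succeq c\sum_{i\le k}F_iF_i'$.

*Bounds on $\Omega_j$.* Take any deterministic path with $\eta_t=0$ for $t\le0$. It is generated by the inputs $f_t=\Delta\eta_t-\Pi\eta_{t-1}-\sum_jB_j\Delta\eta_{t-j}$. For $s\le k$, its state is

$$\xi=(\eta_s',\Delta\eta_s',\dots,\Delta\eta_{s-P+1}',0)'=\sum_{i=1}^sF_if_{s+1-i}.$$

The lower bound on $V_T$ and Young's convolution inequality give

$$\xi'V_T^{-1}\xi\le C\sum_{t\le s}|f_t|^2\le C\sum_{t\le s}\big(|\Delta\eta_t|^2+|\Pi\eta_{t-1}|^2\big).$$

The path $\eta_t=\min(t/j,1)b$ with $s=j+P$ has state $E_0b$. Hence

$$b'\Omega_0b\le C\big(|b|^2/j+(j+P)|\Pi b|^2\big),\qquad1\le j\le k-P.\tag{A.14}$$

For $1\le i\le P$, take $s=P+1$ and let $\eta_t=-b$ for $1\le t\le s-i$, with $\eta_t=0$ otherwise. This path has state $E_ib$. Together with (A.14) for $j=1$, this shows $\Omega_i\preceq C(P+1)I$ for $0\le i\le P$.

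*Coefficients and lags.* By (4),

$$\|(\hat\Theta-\Theta)E_i\|\le\|R_T\|^{1/2}\,\kappa\,\|\Omega_i\|^{1/2}\le C\sqrt{(P+1)\varepsilon}.$$

Also $\|G_i\|\ge c\|B_i\|/\sqrt{P+1}$, which exceeds $2\kappa$ under the stated signal condition. This proves Theorems 2.3(3) and 3.1(2).

*Rank.* We know $\hat r\le r$, so assume $r\ge1$. Put $\sigma=\sigma_r(\Pi)$ and take $j=\lceil1/\sigma\rceil$, which is admissible in (A.14) when $\sigma\ge C\varepsilon$. For $b\in\operatorname{span}\beta$ we have $|b|\le|\Pi b|/\sigma$, so

$$b'\Omega_0b\le C(1/\sigma+P+1)|R_T^{-1/2}\Pi b|^2.$$

The constant here does not depend on how small $\varepsilon/\sigma$ and $(P+1)\varepsilon$ are. Taking both small enough gives

$$|R_T^{-1/2}\Pi b|\ge4\kappa|\Omega_0^{1/2}b|,\qquad b\in\operatorname{span}\beta.\tag{A.15}$$

Thus $\sigma_r(G_0)\ge4\kappa$ and $\sigma_r(\hat G_0)\ge3\kappa$, so $\hat r=r$.

*Cointegration space.* Put $\mathcal E=\hat G_0-G_0$. Every vector in $\operatorname{span}\hat\beta$ has the form

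$$\hat b=\Pi'R_T^{-1/2}a+\Omega_0^{1/2}\mathcal E'a,\qquad a\in\operatorname{span}\hat U .$$

Let $\beta_\perp$ be an orthonormal basis of the kernel of $\Pi$. By (A.14) with $j=k-P$, we have $\|\Omega_0^{1/2}\beta_\perp\|\le C\sqrt\varepsilon$. Hence $|\beta_\perp'\hat b|\le C\varepsilon|a|$.

Next, $a=\hat G_0v$ for some $v$ with $|v|\le|a|/(3\kappa)$. So $a$ lies within $|a|/3$ of the range of $G_0$, and its projection $a_1$ on that range has $|a_1|^2\ge8|a|^2/9$. Write $a_1=R_T^{-1/2}\Pi b$ with $b\in\operatorname{span}\beta$. Then $|b|\le C|a|/\sigma$, and by (A.15),

$$b'\hat b\ge|a_1|^2-\kappa|\Omega_0^{1/2}b|\,|a|\ge|a|^2/2.$$

Therefore $|\hat b|\ge c\sigma|a|$, and $|\beta_\perp'\hat b|\le C\varepsilon|\hat b|/\sigma$. This proves Theorem 2.3(2). □

### Proof of Theorem 4.1

We first show that the recursion is stable under small perturbations, including those that depend on the future.

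**Lemma A.2.** *Let $W_t$ and $\tilde W_t$ be obtained by (3) from the same $W_0$ and from data $z_t$ and $\tilde z_t=z_t+\xi_t$. If $\xi_t'W_0^{-1}\xi_t\le\eta^2\ell$ for all $t$, then*

$$e^{-6\eta T}W_T\preceq\tilde W_T\preceq e^{6\eta T}W_T .$$

**Proof.** Suppose $\tilde W\preceq aW$ before some step, with $a\ge1$. Then $d_{\tilde W}\ge d_W/a$. Since $d_W(\xi)\le4\eta^2\ell$, the triangle inequality gives

$$(1+d_W(z)/\ell)^{1/2}\le(1+2\eta)(1+d_W(\tilde z)/\ell)^{1/2}.$$

Hence $\tilde\omega\le a(1+2\eta)^2\omega$. Moreover,

$$\tilde z\tilde z'\preceq(1+\eta)zz'+(1+1/\eta)\xi\xi'\preceq(1+\eta)(zz'+\eta W).$$

It follows that $\tilde W+\tilde\omega\tilde z\tilde z'\preceq ae^{6\eta}(W+\omega zz')$. Use induction, and then exchange the two sequences. □

To prove the theorem we may assume that $T$ is large. For $-T<t\le T$ put

$$w_t=u_{t+3T}-u_{t+T},\qquad \mathcal F_t=\sigma(w_s:s\le t),\qquad X_t=\sum_{-T<s\le t}\Xi_{t-s}w_s .$$

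The $w_t$ are i.i.d. and symmetric, and

$$Z_t=(X_t-X_0)+\sum_{s=1}^{2T}(\Xi_{t+3T-s}-\Xi_{3T-s})u_s.\tag{A.16}$$

We have $\mathbb P(|u_1|>x+T^K)\le2\mathbb P(|w_1|>x)$. Together with (A.6), this shows that all $|u_s|$ and $|w_s|$ are at most $T^{C_0}$ with probability at least $1-C/T$, where $C_0$ depends only on $K$. All indices of $\Xi$ in (A.16) are at least $T/2$. By Assumption 4.1(3), the last sum is therefore at most $T^{C-(\log T)/2}$ in norm.

Let $x_t^\circ$ be the regressor vector formed from $X_t-X_0$, and define

$$\Theta=(\Pi,B_1,\dots,B_P,\Pi X_0),\qquad y_t^\circ=\Theta x_t^\circ+w_t .$$

Here $\Theta$ is $\mathcal F_0$-measurable and $x_t^\circ$ is $\mathcal F_{t-1}$-measurable. Assumption 4.1 bounds $\|\Xi_j\|$ and the condition number of $M$ by powers of $T$ depending only on $K$. So, for $h$ large enough, the magnitude conditions of Theorem 2.2 and Lemma A.1 hold on the $\mathcal F_0$-event $\{\max_{s\le0}|w_s|\le T^{C_0}\}$. The matrix $W_T^\circ$ built from $(x_t^\circ,y_t^\circ)$ thus satisfies (A.5) and $\theta(W_T^\circ)\le\sqrt\varepsilon$ with probability at least $1-C/T$.

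The process $X_t$ solves the recursion (9) with inputs $w_t$. Hence the observed vectors differ from $(x_t^\circ,y_t^\circ)$ by at most

$$T^{C'}\Big(T^{-(\log T)/2}+\sum_{j>P}\|B_j\|\Big),$$

where $C'$ depends only on $K$. If the constant $C$ in the theorem is large, Lemma A.2 applies with $\eta=T^{-3}$.

The maps $V(\cdot)$ and $R(\cdot)$ are monotone and homogeneous, so $W_T$ also satisfies (A.5). By (A.2),

$$f(\theta(W_T))\le f(\sqrt\varepsilon)+12/T^2\le f(2\sqrt\varepsilon).$$

Thus $\theta(W_T)\le\kappa$. Inequality (4) and the deterministic part of the preceding proof give all claims. □

### Proof of Proposition 5.1

*Parts 1 and 2.* Let $S$ be the $T\times T$ lag matrix. Under the alternative, the increments of $v'Y$ equal $I+E$ applied to white noise, where

$$E=-aS(I-(1-a)S)^{-1}\quad\text{or}\quad E=(I-bS)^{-1}-I .$$

For $a\le1/2$ and $b\le1/4$, the transfer functions give $\|I+E\|\le4/3$. Also $\operatorname{tr}EE'$ is at most $aT$ or $2b^2T$, respectively. So $D=(I+E)(I+E)'-I$ has $\|D\|<1$, and $\operatorname{tr}D^2\le9\operatorname{tr}EE'\le(m-1)/2$ if $c$ is small.

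The stacked increments have covariance $I+vv'\otimes D$. Gaussian integration shows that the likelihood ratios satisfy

$$E_0L_vL_{\tilde v}=\det\big(I-(v'\tilde v)^2D^2\big)^{-1/2}\le\big(1-(v'\tilde v)^2\big)^{-\operatorname{tr}D^2/2}.$$

For independent uniform unit vectors, $(v'\tilde v)^2$ has the $\mathrm{Beta}(\frac12,\frac{m-1}2)$ law. The mean of the right side is then at most $(m-1)/(m-1-\operatorname{tr}D^2)\le2$. The total variation distance between the null and the mixture of alternatives is therefore at most $1/2$.

*Part 3.* Let $Y_t=(\xi_t,X_t')'$, where $X_t$ is a random walk in $\mathbb R^{m-1}$ and

$$\Delta\xi_t=-a(\xi_{t-1}-\vartheta'X_{t-1})+w_{1t}.$$

Take the prior $\vartheta\sim N(0,\tau^2I)$ with $\tau^2=m/(100a^2T^2)$. Then $\mathbb P(|\vartheta|\le1)\ge0.99$. The posterior is Gaussian with precision $\tau^{-2}I+a^2\sum X_{t-1}X_{t-1}'$.

Consider the subspace orthogonal to $X_t$ at all multiples of $\lceil2T/m\rceil$. It has dimension at least $m/3$, and the trace of $\sum X_{t-1}X_{t-1}'$ on it has mean at most $2T^2$. By Markov's inequality and interlacing, with probability at least $0.9$, at least $m/6$ eigenvalues of the posterior covariance exceed $c\tau^2$. Every ball of radius $c'\tau\sqrt m$ then has posterior mass at most $0.1$, for small $c'$.

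So any estimator misses $\vartheta$ by order $m/(aT)$, with $|\vartheta|\le1$, with Bayes probability at least $0.8$. On the unit ball, distances between values of $\vartheta$ are comparable to angles between the lines spanned by $(1,-\vartheta')'$. This proves the claim. □

### Proof of Theorem 5.1

The symbols $k,b,h$ are local to this proof. By affine invariance, write $w_t=\varrho_tg_t$ with $g_t\sim N(0,I_m)$ and $\mathbb P(\varrho_t^2>s)\asymp s^{-q/2}$ for $s\ge1$. Put

$$k=T/m,\qquad b=k^{2/\min(q,2)},\qquad\text{so that}\quad(kb)^q\asymp T^{(1-\gamma)/(1-\gamma_q)}.$$

For $b\le s\le T^C$, integration of the tail gives

$$T\,\mathbb P(\varrho_t^2>s)\le Cm(b/s)^{q/2},\qquad T\,E[\varrho_t^2;\varrho_t^2\le s]\le Cms\log T.\tag{A.17}$$

All events below have probability tending to one.

*The case $\gamma>\gamma_q$.* Choose $\xi>0$ such that $s=kbT^\xi$ satisfies $Ts^{-q}\to\infty$. Then there is a first $\tau<T$ with $\varrho_\tau^2,\varrho_{\tau+1}^2>s$. Let $\mathcal B$ be the set of other times with $\varrho_t^2>bT^{\xi/4}$. By (A.17), $|\mathcal B|\le m/8$, and the remaining $\varrho_t^2$ sum to at most $mbT^{\xi/2}$. Condition on all $\varrho_t$.

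Let $Y^-$ be the walk with the shocks at $\tau$ and $\tau+1$ set to zero. Let $\mathcal N$ be the orthogonal complement of the $w_t$, $t\in\mathcal B$, and of the $Y_t^-$ at multiples of $\lceil4k\rceil$. Then $\dim\mathcal N\ge5m/8$. The projection of $Y_t^-$ on $\mathcal N$ is no longer than the sum of the remaining shocks since the last such multiple. Hence

$$\sum_t|\operatorname{proj}_{\mathcal N}Y_t^-|^2=O_p(km^2bT^{\xi/2}).$$

Let $\mathcal P$ be the projection on $\mathcal N\cap g_{\tau+1}^\perp$, which is independent of $g_\tau$. Put $a_\tau=\mathcal Pg_\tau/(\varrho_\tau|\mathcal Pg_\tau|^2)$. Then $a_\tau'w_\tau=1$, $a_\tau'w_{\tau+1}=0$ and

$$\sum_t(a_\tau'Y_t^-)^2=\frac{O_p(km^2bT^{\xi/2})}{sm^2}=O_p(T^{-\xi/2}).$$

The same order bounds the sum of squared increments of $a_\tau'Y^-$. Define $a_{\tau+1}$ with the two times exchanged. Both sequences $(a_\tau-a_{\tau+1})'Y_{t-1}$ and $a_{\tau+1}'\Delta Y_t$ are then within $o_p(1)$, in Euclidean norm, of the indicator of $t=\tau+1$. Hence $\hat\lambda_1\to1$.

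*The case $\gamma<\gamma_q$.* Write $L(v)=\sum_{t=1}^T(v'Y_{t-1})^2$.

First we bound $L$ from below. Let $k'=\lfloor k/20\rfloor$. For each offset $0\le j<k'$, consider the increments $Y_{j+ik'}-Y_{j+(i-1)k'}$, $1\le i\le16m$. Given the $\varrho_t$, they are independent spherical Gaussian vectors. Their variances are i.i.d. and exceed $cb$ with probability at least $1/2$. This follows from the largest summand if $q<2$ and from the law of large numbers otherwise. A binomial bound and (F5) show that their Gram matrix is at least $cbmI$, except with probability $Ce^{-cm}$. Summing over the offsets gives

$$L(v)\ge cTb|v|^2\quad\text{for all }v.$$

Next choose $\xi>0$ so small that $s=kbT^{-3\xi}\ge b$ and $Ths^{-q}\to0$, where $h=\lceil T^\xi\rceil$. Call $t$ *large* if $\varrho_t^2>s$. Large times are more than $2h$ away from each other and from both ends of the sample. By (F5) and (A.17), uniformly in $v$,

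$$\sum_{t\text{ not large}}(v'w_t)^2\le O_p(ms\log T)|v|^2\le O_p(T^{-3\xi}\log T)L(v).$$

For a large $\tau$ and $0\le j<h$,

$$w_\tau=Y_{\tau+j}-Y_{\tau-1-j}-\sum_{0<|t-\tau|\le j}w_t.$$

Multiply by $v'$, square, average over $j$ and sum over the large times. This gives

$$\sum_{\tau\text{ large}}(v'w_\tau)^2\le\frac3hL(v)+6h\sum_{t\text{ not large}}(v'w_t)^2.$$

Consequently, uniformly in $v$,

$$\sum_t(v'w_t)^2\le O_p(T^{-\xi})L(v).\tag{A.18}$$

Finally, partition the sample into intervals of length between $h'$ and $2h'$, where $h'=\lceil T^{\xi/3}\rceil$. Let $\mathcal S$ be the orthogonal projection on sequences that are constant on these intervals. For $f=(a'w_t)_t$ and $g=(v'Y_{t-1})_t$,

$$\frac{|f'g|}{|f||g|}\le\frac{|\mathcal Sf|}{|f|}+\frac{|(I-\mathcal S)g|}{|g|}.$$

By (A.18), the second term is $O_p(h'T^{-\xi/2})=o_p(1)$ uniformly in $v$.

For the first term, put $\tilde w_t=(\sum_sw_sw_s')^{-1/2}w_t$, and let $I(t)$ be the interval containing $t$. The supremum over $a$ equals $\|\sum_t|I(t)|^{-1/2}\tilde w_te_{I(t)}'\|$, where the $e_I$ are coordinate vectors. Given the $w_t$ up to sign, this is a series as in (F4). Its variance parameter is at most the larger of $1/h'$ and the largest interval average of $|\tilde w_t|^2$.

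The $|\tilde w_t|^2$ are exchangeable, lie in $[0,1]$ and sum to $m$. By (F6), all interval averages are at most $m/T+h'^{-1/3}$. The variance parameter is thus at most $T^{-c}$, and (F4) shows that the first term is $o_p(1)$ uniformly in $a$. Hence $\hat\lambda_1\to0$. □
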